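# Reconstruction of Perturbed Binary Data from Matched Moments of Any Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-processing can give synthetic data exactly the Pearson correlations of the original data, and it is natural to ask the same of higher moments. We determine, up to a constant factor, for how many records such matching discloses the original. We consider binary tables with $m$ features and $n$ independent records in which each cell, given the rest of its record, takes either value with probability at least $\eta$. Any fixed table has this property after its cells are flipped independently with probability $\eta$. Fix $\eta$ and $k\ge2$, and let $m\to\infty$. If $n\le c\,m^{k-1}\log m$, then with probability tending to one the $k$-way marginals determine the entire table among all binary tables, up to the order of its records. If also $n\ge m$, counts with errors up to $n^{1/2-\gamma}$ determine all but a fraction $\delta$ of the cells, up to reordering and complementing records, with $c$ depending on $\gamma$ and $\delta$. For $C\,m^{k-1}\log m\le n\le e^{\eta m/4}$ and small $\delta$, neither is possible. The results are information-theoretic.

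## 1 Introduction

Synthetic data are released so that an analyst can learn the statistics of a dataset without seeing its records. Reconstruction attacks on census tables [2] and on tabular generators [3] show that these two aims can conflict.

Ounissi, Jävergård, Zeghina and Muntean [1] construct the smallest correction that gives a synthetic dataset the exact Pearson correlation matrix of the original, and they propose to treat further statistics in the same way. Their construction rests on the fact that the standardized datasets with a given correlation matrix form an orbit of the orthogonal group. The original therefore seems well hidden. When the features are discrete, however, only the discrete points of that orbit are candidates, and every further matched moment removes some of them.

This raises the following question: if all moments up to order $k$ are matched, how many records are needed before the original stops being the only candidate? We answer it for binary tables with $m$ features and $n$ independent records, assuming that each cell keeps a fixed amount of randomness given the rest of its record. The features may be strongly dependent, and the records need not be identically distributed.

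For every fixed $k\ge2$ the threshold has order $m^{k-1}\log m$. Below it, with high probability, no other binary table has the same moments, apart from reorderings (Theorem 1). The attacker needs no public feature and no knowledge of the distribution. For $n\ge m$, approximate reconstruction up to complementing records survives errors that are polynomially smaller than the sampling error (Theorem 2). Above the threshold, and up to exponentially many records, both conclusions fail (Proposition 3).

The closest privacy results are the linear attacks of Dinur and Nissim [4] and of Kasiviswanathan, Rudelson, Smith and Ullman [5]. The latter recover one secret feature from noisy $k$-way marginals for $n$ up to about $m^{k-1}$, when all the other features are public. The additional logarithm is familiar from coin weighing [6].

When every feature is secret, the problem is one of tensor decomposition. For $k=2$, the uniqueness arguments in [7, 8, 9] need at least as many features as records. Anari et al. [10] treat perturbed discrete data for $n$ of order $m^{\lfloor(k-1)/2\rfloor}$, and [11] reaches almost $m^{3/2}$ for random components and $k=3$. Unlike our results, those of [8–11] come with efficient algorithms. Generic identifiability [12] reaches order $m^{k-1}$ for $k\ge3$, but it says nothing about components confined to a finite set.

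Our main tool is a rigidity result for the cube (Proposition 2). If sums of vectors $y$ determine the sums of associated vectors $x$, then $y$ is close to a signed permutation of $x$, outside an exponentially small set. A related theorem of Aaronson and Nguyen [13] concerns linear maps that preserve a polynomial fraction of the cube. Here no linear map is given, and the sets can be exponentially small.

## 2 Background

The original data form a matrix $O\in\{\pm1\}^{n\times m}$, with columns $O_j$ (features) and $n$ rows (records). For $J\subset[m]$, $O_J$ is the submatrix with columns in $J$. For $I\subset[m]$, put
$$M_I(O)=\sum_{r=1}^n\prod_{i\in I}O_{ri}.$$
Knowing the $k$-way marginals is equivalent to knowing $M_I(O)$ for all $|I|\le k$.

Fix $k\ge2$ and $\eta\in(0,1/2]$. We call $O$ **$\eta$-regular** if its records are independent and each cell, given the other cells of its record, takes each value with probability at least $\eta$. A law on a binary cube is **$\eta$-product** if its coordinates are independent and take each value with probability at least $\eta$. Given any set of other columns, a column of $O$ has an $\eta$-product law.

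We write $Q=\{\pm1\}^n$, $d$ for Hamming distance, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. A vector $a\in\{0,1\}^n$ is identified with its support, of size $\#a$. The positive constants $c,C$ may change from line to line. They depend only on $k$, $\eta$ and any indicated subscripts.

Entropy $H$ and divergence $\mathrm{KL}$ use natural logarithms. We use the standard inequality
$$\lambda(A)\log(1/\omega(A))\le \mathrm{KL}(\lambda\|\omega)+\log2. \tag{1}$$
If $\mathrm{KL}(\lambda\|\omega)\le h$, then the support of $\lambda$ has $\omega$-measure at least $e^{-h}$, and conditioning on an event of probability at least $1/2$ leaves divergence at most $2(h+\log 2)$. If $\omega$ is a product law, then $\sum_iH(\lambda_i)-H(\lambda)$ and $\sum_i\mathrm{KL}(\lambda_i\|\omega_i)$ are both at most $h$.

**Proposition 1 (classical results).** *Let $u$ have a product law $\omega$ on $\{0,1\}^n$, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped.*

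*(i) [14] For nonempty $A$, $\mathbb E\exp(\operatorname{dist}(u,\operatorname{conv}A)^2/4)\le1/\omega(A)$.*

*(ii) [15, Theorems 3.1 and 6.7] If $\sum_i(f(u)-f(u^{(i)}))_+^2\le L^2$ everywhere, then $\operatorname{Var}f\le L^2$ and $\omega(f>\mathbb Ef+t)\le e^{-t^2/2L^2}$ for $t>0$. This covers convex $L$-Lipschitz functions.*

*(iii) [16] The entropy $B_l(p)$ of the binomial law with parameters $l,p$ is concave in $p$.*

*(iv) [17] A subset of $\{\pm1\}^b$ with more than $\sum_{j<t}\binom bj$ elements realizes all sign patterns on some $t$ coordinates.*

An integer variable of variance at most $2l$ has entropy at most $\frac12\log l+C$. A binomial law with $p$ bounded away from $0$ and $1$ has atoms at most $C/\sqrt l$. Together with (iii), these facts give
$$B_l(p)\ge\tfrac12\log l-C,\qquad B_l(q)\le B_l(p)+C|p-q| \tag{2}$$
for $p\in[\eta^2/2,1-\eta^2/2]$ and $q\in[0,1]$.

## 3 Methodology

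Suppose that $Y$ has the same moments as $O$, and fix a few columns of both tables. All the remaining pairs $(O_j,Y_j)$ then solve one linear system. We show that its solutions are essentially given by a single signed permutation of the records. This aligns $Y$ roughly with $O$, and repeating the argument at finer scales makes the alignment exact.

### 3.1 Rigidity in the cube

We begin with correspondences that nearly preserve inner products. The proof uses a linearity test in the spirit of [18].

**Lemma 1.** *Let $g\ge1$, and let $\mathcal R\subset\{0,1\}^n\times\{0,1\}^n$ satisfy $|\langle a,a'\rangle-\langle b,b'\rangle|\le g$ for all $(a,b),(a',b')\in\mathcal R$. Let $\lambda$ be a law on $\mathcal R$ whose first marginal has divergence at most $g$ from an $\eta$-product law $\omega$. Then some map $\pi$, which permutes the coordinates and complements some of them, satisfies $d(b,\pi a)\le Cg$ with $\lambda$-probability at least $1/2$.*

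*Proof.* Call an event negligible if its $\omega$-probability is at most $e^{-20g}$. By (1), its $\lambda$-probability is then at most $1/10$. Let $\mathcal K=\operatorname{conv}\mathcal R$, with first projection $\mathcal K_1$. By bilinearity, any signed sum of at most four points $(v_l,y_l)\in\mathcal K$ satisfies
$$\Bigl|\,\bigl|\textstyle\sum\pm v_l\bigr|^2-\bigl|\sum\pm y_l\bigr|^2\Bigr|\le16g. \tag{3}$$

*Step 1: an affine approximation.* Let $p$ be the mean of $\omega$, and let $V$ be uniform on $\prod_i[p_i-\eta,p_i+\eta]$. Drawing independent bits with means $V_i$ produces the law $\omega$. Jensen's inequality and Proposition 1(i) therefore give $\mathbb E\operatorname{dist}(V,\mathcal K_1)^2\le4g$.

Let $(v,y)$ be the point of $\mathcal K$ nearest to $(2V,0)$. It is a $2$-Lipschitz function of $V$. On $\mathcal K$, the quantity $|2V-v|^2+|y|^2$ is within $g$ of $2|V|^2+2|V-v|^2$. Hence $\mathbb E|V-v|^2\le5g$.

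Let $u_i$ indicate that $V_i$ lies in the top fraction $p_i$ of its interval. Then $u\sim\omega$ and $\mathbb E[V\mid u]=p+\eta(u-p)$. The point $(\bar v(u),\bar y(u))=\mathbb E[(v,y)\mid u]$ lies in $\mathcal K$, and
$$\mathbb E|\bar v(u)-p-\eta(u-p)|^2\le5g. \tag{4}$$

Take independent $u^1,u^2\sim\omega$, and form $u^3,u^4$ by exchanging each of their coordinates independently with probability $1/2$. Since $u^1+u^2=u^3+u^4$, relations (3) and (4) give
$$\mathbb E|\bar y(u^1)+\bar y(u^2)-\bar y(u^3)-\bar y(u^4)|^2\le Cg.$$
In terms of the coefficients $\hat y(S)$ of $\bar y$ in the orthonormal Walsh basis of $\omega$, the left side is $\sum_{S\ne\emptyset}(4-8\cdot2^{-|S|})|\hat y(S)|^2$. So the affine part of $\bar y$, written $y_0+\eta M(u-p)$, satisfies
$$\mathbb E|\bar y(u)-y_0-\eta M(u-p)|^2\le Cg. \tag{5}$$
The Poincaré inequality on a box gives $\operatorname{Var}\langle\xi,\bar y\rangle\le\operatorname{Var}\langle\xi,y\rangle\le C|\xi|^2$ for all $\xi$. Thus $\|M\|\le C$.

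Let $f(u)$ be the distance from $(p+\eta(u-p),\,y_0+\eta M(u-p))$ to $\mathcal K$. This function is convex and $C$-Lipschitz, and $\mathbb Ef\le C\sqrt g$. Hence $f(a)\le C\sqrt g$ outside a negligible event.

For such $a$ and $(a,b)\in\mathcal R$, compare the point of $\mathcal K$ attaining $f(a)$ with $(1-\eta)(\mathbb E\bar v,y_0)+\eta(a,b)\in\mathcal K$. Their first components are within $C\sqrt g$ by (4). Their second components are then within $C\sqrt g$ by (3). Therefore
$$|b-y_0-M(a-p)|^2\le Cg. \tag{6}$$

*Step 2: the matrix is nearly integral.* Round the entries of $M$ to get an integer matrix $Z$. Put $N=M-Z$ and $W=\|N\|_F^2$. Since $|Z_{si}|\le4M_{si}^2$, the rows and columns of $Z$ have bounded $\ell_1$ norms. Hence $\|N\|\le C$.

Put $\phi(u)=\operatorname{dist}(y_0+M(u-p),\mathbb Z^n)^2$. The $s$th coordinate $\ell_s$ of the argument satisfies
$$|\mathbb Ee^{2\pi\mathrm i\ell_s}|\le\exp\Bigl(-c\sum_iN_{si}^2\Bigr),\qquad \operatorname{dist}(\ell_s,\mathbb Z)^2\ge\frac{1-\cos2\pi\ell_s}{2\pi^2}.$$
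The rows of $N$ have bounded norm, so $\mathbb E\phi\ge cW$.

Assume $W>0$, and let $\Phi=\sqrt{\phi+W}$. If $r$ is the residual vector attaining $\phi(u)$, then $\phi(u^{(i)})-\phi(u)\le2|\langle r,Ne_i\rangle|+|Ne_i|^2$. It follows that
$$\sum_i(\Phi(u^{(i)})-\Phi(u))_+^2\le2\|N\|^2.$$
Proposition 1(ii), applied to $-\Phi$, gives $\Phi(a)\ge\sqrt{(1+c)W}-C\sqrt g$ outside a negligible event. Some pair $(a,b)$ satisfies both this inequality and (6), and (6) implies $\Phi(a)\le\sqrt W+C\sqrt g$. Thus $W\le Cg$.

*Step 3: the permutation.* Outside a negligible event, $|N(a-p)|\le C\sqrt g$. After rounding the constant term in (6), we obtain $z\in\mathbb Z^n$ such that $d(b,Za+z)\le Cg$ with $\lambda$-probability at least $1/2$. The corresponding vectors $a$ form a set that is not negligible.

Suppose that $t$ coordinates of $Za+z$ take a value outside $\{0,1\}$ somewhere on the cube. We can choose $ct$ of them that depend on disjoint sets of inputs. Under $\omega$ they leave $\{0,1\}$ independently, each with probability at least $c$. Chernoff's bound gives $t\le Cg$. Every other coordinate is constant, $a_i$, or $1-a_i$.

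Finally, let $I_0$ index the zero columns of $Z$, and obtain $u'$ by resampling $u$ on $I_0$. By (4) and (5),
$$\mathbb E|\bar v(u)-\bar v(u')|^2\ge c|I_0|-Cg,\qquad \mathbb E|\bar y(u)-\bar y(u')|^2\le C(W+g).$$
Thus $|I_0|\le Cg$ by (3). For all but $Cg$ inputs $i$, some coordinate of $Za+z$ therefore equals $a_i$ or $1-a_i$. Choose one for each such $i$, and extend this matching to $\pi$. ∎

The next lemma says that bounded integer sets grow under addition. Its proof follows the usual induction for sumsets in cubes, as in [19].

**Lemma 2.** *For every $P\ge1$ there is $t$ such that, for every $n$, all nonempty sets $\mathcal N_1,\dots,\mathcal N_t\subset\{-1,0,1\}^n$ satisfy $|\mathcal N_1+\dots+\mathcal N_t|\ge\prod_l|\mathcal N_l|^{P/t}$.*

*Proof.* Let $\alpha_l(v)$ be the fraction of $\mathcal N_l$ with last coordinate $v$. By induction on $n$, it suffices to find tuples $(v_1,\dots,v_t)$ with distinct sums whose weights $\prod_l\alpha_l(v_l)^{P/t}$ total at least one.

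Let the most frequent value in $\mathcal N_l$ have fraction $1-\beta_l\ge1/3$. The second most frequent then has fraction at least $\beta_l/2$. Let $\beta$ be the average of the $\beta_l$, and take $t\ge2P$. The tuple of most frequent values has weight at least $1-2P\beta$. Switching the entry with the largest $\beta_l$ to its second value gives weight at least $3^{-P}\sqrt{\beta/2}$. These two tuples suffice when $\beta\le\beta_0$, for a small $\beta_0=\beta_0(P)$.

Otherwise, at least $\beta_0t/2$ indices have $\beta_l\ge\beta_0/2$. For at least half of them the switch moves the sum in the same direction. Switching these successively gives at least $\beta_0t/4$ distinct sums, each of weight at least $(\beta_0/4)^P$. This suffices for large $t$. ∎

Let $1\le K\le w\le n$, with $K$ an integer, and put
$$h=w/K,\qquad\Lambda=\log(en/w).$$
A set $\mathcal A\subset Q\times Q$ is **$(K,w)$-admissible** if it has two properties:

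- $d(x,y)\le w$ for all $(x,y)\in\mathcal A$.
- For each $l\le K$ and each fixed choice of signs, as the pairs $(x_i,y_i)$ range over $\mathcal A$, every value of $\pm y_1\pm\dots\pm y_l$ occurs with at most $e^h$ values of $\pm x_1\pm\dots\pm x_l$.

A law on $\mathcal A$ is **flat** if its first marginal has divergence at most $h$ from some $\eta$-product law.

Admissibility is one-sided because the competing table will be arbitrary. The next lemma recovers the other direction. The reason is that $y$ has only $n$ coordinates, and long sums need all of them to encode $x$.

**Lemma 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Suppose that $K\ge C_\varepsilon\Lambda^2$, that $\mathcal A$ is $(K,w)$-admissible, and that $\mu$ is a flat law on $\mathcal A$. Then:*

*(a) For either sign, and over all of $\mathcal A$, every value of $x_1\pm x_2$ occurs with at most $e^{\varepsilon w}$ values of $y_1\pm y_2$.*

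*(b) Two independent samples from $\mu$ satisfy $\mathbb E\,d(y_1,y_2)\le\mathbb E\,d(x_1,x_2)+\varepsilon w$.*

*Proof.* Consider any law on $\mathcal A$ whose first marginal has divergence at most $h'$ from a product law. Let $p_i$ and $q_i$ be the probabilities that the $i$th coordinates of $x$ and $y$ equal $1$. Let $(X,Y)$ be the sum of $l$ independent samples. Then
$$\sum_i|p_i-q_i|\le w,\qquad H(X)\ge\sum_iB_l(p_i)-lh'. \tag{7}$$
The second inequality holds because $X$ has divergence at most $lh'$ from a product law.

(a) Let $\mathcal N$ be the set of values of $y_1\pm y_2$ that occur with $x_1\pm x_2=v$. Take $t=t(P)$ from Lemma 2. Let $U$ be independent and uniform on the $t$-fold sumset of $\mathcal N$, and form $(X,Y)$ from $\mu$ with $l=K-2t$.

The pair $(X+tv,Y+U)$ is a signed sum of $K$ elements of $\mathcal A$. Thus $H(X\mid Y+U)\le h$. Since $H(Y+U\mid X)\ge H(U)$, inequality (7) gives
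$$P\log|\mathcal N|\le H(U)\le\sum_i\bigl(H(Y_i+U_i)-B_l(p_i)\bigr)+w. \tag{8}$$
We bound the summands in three cases, taking $l\ge t^2$.

- At most $Ch$ indices have $p_i\notin[\eta/2,1-\eta/2]$. They contribute at most $Ch\log K\le Cw$.
- If $p_i$ lies in that interval but $q_i\notin[\eta/4,1-\eta/4]$, the variance bound and (2) bound the summand by $C$, and hence by $C|p_i-q_i|$.
- Otherwise, the translates of the law of $Y_i$ by the possible values of $U_i$ share a component of mass $1-C_t/\sqrt l$. The mutual information between $U_i$ and $Y_i+U_i$ is then at most $C_tH(U_i)/\sqrt l$. By (2), the summand is at most $C|p_i-q_i|+C_tH(U_i)/\sqrt l$.

The vector $U$ differs from $tv$ in at most $2tw$ coordinates, so $\sum_iH(U_i)\le C_tw\Lambda$. For large $C_\varepsilon$, the right side of (8) is thus at most $Cw$, with $C$ independent of $t$. Choose $P\ge C/\varepsilon$.

(b) Fix a large constant $l$. Condition on $\rho=(x_1-x_2,y_1-y_2)$, and let $a,b$ be the supports of its two components. Under the reference product law, $x_1$ given $x_1-x_2$ is fixed on $a$ and $\eta^2$-product elsewhere. Let $h_\rho$ be the divergence of the actual conditional law of $x_1$ from this law. The chain rule and part (a), applied with $1/l$ in place of $\varepsilon$, give $\mathbb Eh_\rho\le2h+w/l$.

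Apply (7) to the conditional law of $(x_1,y_1)$. Since $H(X)\le H(Y)+h$,
$$0\le\sum_i\bigl(B_l(q_i)-B_l(p_i)\bigr)+lh_\rho+h.$$
Here $B_l(p_i)=0$ on $a$ and $B_l(q_i)=0$ on $b$. Outside $a$, inequalities (2) apply to all but $Ch_\rho$ indices. The sets $a$ and $b$ differ in at most $2w$ places. Hence
$$\tfrac12(\#b-\#a)\log l\le Cw+Clh_\rho+h.$$
For $K\ge l$, taking expectations gives $\mathbb E(\#b-\#a)\le Cw/\log l$. Choose $l$ large. ∎

We can now prove the rigidity result. A single permutation must serve all product laws, because different features have different laws.

**Proposition 2.** *For every $\theta>0$ there is $C_\theta$ with the following property. If $K\ge C_\theta\Lambda^2$ and $\mathcal A$ is $(K,w)$-admissible, then some signed permutation $\pi$ satisfies*
$$\nu\{x:\ (x,y)\in\mathcal A\text{ and }d(y,\pi x)>\theta w\text{ for some }y\}\le e^{-w/K}$$
*for every $\eta$-product law $\nu$.*

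*Proof.* Put $g=\varepsilon w$, with $\varepsilon$ chosen at the end. Take $C_\theta$ so large that Lemma 3 applies and $g\ge h\ge1$. If the bound fails for some $\pi$ and $\nu$, condition $\nu$ on the displayed set and select one such $y$ for each $x$. This gives a flat law on which $d(y,\pi x)>\theta w$. We may therefore assume that a flat law exists.

*Step 1: each flat law $\mu$ yields a permutation.* Take two independent samples, and put $\sigma=(x_1+x_2,y_1+y_2)$. Let $a$ and $b$ indicate the coordinates where $x_1\ne x_2$ and $y_1\ne y_2$. Let $\mu_\sigma$ be the law of $(x_1,y_1)$ given $\sigma$. By symmetry, under $\mu_\sigma$ each coordinate of $x$ is a fair sign on $a$ and is fixed elsewhere. The same holds for $y$ and $b$. Define the nonnegative deficits
$$D_x(\sigma)=\#a\log2-H_{\mu_\sigma}(x),\qquad D_y(\sigma)=\#b\log2-H_{\mu_\sigma}(y).$$

For two independent samples of a product law, $x_1$ given $x_1+x_2$ is uniform on its subcube. The chain rule and Lemma 3(a) thus give $\mathbb ED_x\le2h+g$. Since $H(y_1\mid\sigma)\ge H(x_1\mid\sigma)-h$, Lemma 3(b) gives $\mathbb ED_y\le Cg$.

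Now fix any two values $\sigma,\sigma'$, and sample $(x,y)\sim\mu_\sigma$ and $(x',y')\sim\mu_{\sigma'}$ independently. Given $x+x'$, the vector $x$ is undetermined only at those $i\in a\cap a'$ with $x_i\ne x_i'$. Their expected number is $\langle a,a'\rangle/2$. Comparison with the uniform laws on the two subcubes gives
$$0\le\tfrac{\log2}2\langle a,a'\rangle-H(x\mid x+x')\le D_x(\sigma)+D_x(\sigma'),$$
and likewise for $y$. Moreover,
$$H(x\mid x+x')\le H(x\mid y)+H(y\mid y+y')+H(y+y'\mid x+x')\le H(y\mid y+y')+2g.$$
Admissibility and Lemma 3(a) also give this inequality with $x$ and $y$ exchanged.

Consequently $|\langle a,a'\rangle-\langle b,b'\rangle|\le Cg$ whenever both $\sigma$ and $\sigma'$ have deficits at most $Cg$. Such values have probability at least $1/2$. Condition on them and apply Lemma 1. It applies because $a$ has an $\eta$-product law under the reference measure.

With probability at least $1/4$, then, $b$ is within $Cg$ of a fixed isometric image of $a$. Fix a second sample for which this probability is still at least $1/4$. We obtain a signed permutation $\pi_\mu$ and a subset $\mathcal A_\mu$ of the support of $\mu$ on which $d(y,\pi_\mu x)\le Cg$. By (1), the first projection of $\mathcal A_\mu$ has reference measure at least $e^{-Cg}$.

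*Step 2: these permutations nearly agree.* Let $\mu,\mu'$ be flat, with reference laws $\nu,\nu'$. Suppose that $\tau=\pi_\mu^{-1}\pi_{\mu'}$ differs from the identity in $N$ rows. Write $(\tau x')_s=\pm x'_{i(s)}$. Among these rows, choose at least $N/3$ for which the sets $\{s,i(s)\}$ are disjoint.

Let $\mathcal L(v)$ be the set of values of $\pi_\mu^{-1}(y+y')$ that occur with $x+x'=v$. It has at most $e^g$ elements. Sample $(x,x')$ from $\nu\otimes\nu'$ and condition on $v=x+x'$. For the chosen rows with $v_s=0$, the variables $(x+\tau x')_s$ are independent, with atoms at most $1-\eta^2$. The events $v_s=0$ are independent and have probability at least $\eta$. Therefore
$$\mathbb E\sum_{\zeta\in\mathcal L(x+x')}e^{-d(x+\tau x',\zeta)}\le e^{g-cN}.$$
On the product of the first projections of $\mathcal A_\mu$ and $\mathcal A_{\mu'}$, the sum is at least $e^{-Cg}$. This product has measure at least $e^{-Cg}$, so $N\le Cg$.

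Take $\pi=\pi_\mu$ for one fixed flat law $\mu$. The support of every flat law then contains a pair with $d(y,\pi x)\le C\varepsilon w$, where $C$ does not depend on $\varepsilon$. Choosing $\varepsilon\le\theta/C$ excludes the flat law described at the start. ∎

### 3.2 Relations among the records

In Sections 3.2 and 3.3, $O$ is $\eta$-regular, $m\le n\le m^{k-1}\log m$, and $m$ is large in terms of all fixed parameters.

For $x\in\{\pm1\}^J$, let $f_l(x)$ be the vector of products $\prod_{i\in I}x_i$ over the $l$-subsets $I\subset J$. Let $F_J(O)$ be the matrix whose $r$th column is $f_{k-1}(O_{rJ})$. For $j\notin J$, the entries of $F_J(O)O_j$ are the moments $M_{I\cup\{j\}}(O)$.

**Lemma 4.** *There is $c_1>0$ such that, for large $b=|J|$, for $0\le l<k$ and for every subspace $W$ of dimension less than $c_1b^l$,*
$$\mathbb P\bigl(\operatorname{dist}(f_l(O_{rJ}),W)^2<c_1b^l\bigr)\le e^{-c_1b}.$$

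*Proof.* Take $t=\lceil cb\rceil$, with $c$ so small that $\sum_{j<t}\binom bj\le e^{\eta b/2}$. Take $c_1\le\eta/2$ with $\binom tl\ge2c_1b^l$.

Suppose that the points satisfying the event realize all patterns on some $t$ coordinates. Sample among them so that the pattern is uniform. The $\binom tl$ monomials in these coordinates are then orthonormal random variables. The mean squared distance to $W$ is therefore at least $\binom tl-\dim W>c_1b^l$, a contradiction.

By Proposition 1(iv), the event contains at most $e^{\eta b/2}$ points. Each has probability at most $e^{-\eta b}$. ∎

The logarithm in the threshold comes from the next lemma, which uses Halász's Fourier method [20].

**Lemma 5.** *Fix $\gamma\in(0,1/(4k)]$. Let $b=|J|\ge n^{1/k}$, and let $\Delta=0$ or $\Delta\ge1$. Let $\mathcal V$ be a set of at most $\exp(c_\gamma b^{k-1}\log n)$ integer vectors with entries bounded by $n^2$. With probability at least $1-e^{-cb}$, every $\alpha\in\mathcal V$ with $\|F_J(O)\alpha\|_\infty\le\Delta$ has at most $\Delta^2n^\gamma$ nonzero entries.*

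*Proof.* Fix $\alpha$ with $s>\Delta^2n^\gamma$ nonzero entries. For given $s$, there are at most $(2n^3)^s$ such vectors. Split $J$ into halves $J_1,J_2$, and put $v_r=f_{k-2}(O_{rJ_1})$. For $j\in J_2$, the entries of
$$S_j=\sum_r\alpha_rO_{rj}v_r$$
are among those of $F_J(O)\alpha$. We expose $J_1$ first, and then the columns of $J_2$ one at a time.

If $s<n^\gamma$, then $\Delta=0$. Each $S_j$ vanishes with conditional probability at most $1-\eta$. The union bound over these vectors gives $e^{-cb}$.

Otherwise, put $u=\lceil\min(cb^{k-2},sn^{-\gamma})\rceil$. In the support of $\alpha$, choose $q=\lfloor s/u\rfloor\ge n^\gamma/4$ disjoint ordered groups of $u$ records. Call a group good if at least half of its vectors $v_r$ have squared distance at least $cb^{k-2}$ from the span of their predecessors. By Lemma 4, at least $q/2$ groups are good, except with probability $e^{-cbuq}$.

Assume this, and let $\xi$ be a centered Gaussian vector with independent coordinates of variance $un^\gamma/(sb^{k-2})$. Markov's inequality and the Fourier transform of the Gaussian give
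$$\mathbb P(\|S_j\|_\infty\le\Delta)\le e^{u/2}\,\mathbb E\,e^{\mathrm i\langle\xi,S_j\rangle}\le e^{u/2}\,\mathbb E_\xi\exp\Bigl(-c\sum_r\sin^2(\alpha_r\langle\xi,v_r\rangle)\Bigr).$$
By Hölder's inequality, the last expectation is at most that of $\exp(-cq\sum\sin^2(\alpha_r\langle\xi,v_r\rangle))$, with the sum taken over some one good group.

For at least $u/2$ members of this group, $\alpha_r\langle\xi,v_r\rangle$ is Gaussian given its predecessors, with variance $\tau^2\ge cn^\gamma/q$. Each contributes a factor at most $C(1+1/\tau)/\sqrt q\le Cn^{-\gamma/2}$. Multiplying over $J_2$, we obtain
$$\mathbb P(\|F_J(O)\alpha\|_\infty\le\Delta)\le\exp(-c\gamma\,bu\log n).$$
If $u\ge sn^{-\gamma}$, this beats the count $(2n^3)^s$. Otherwise $u\ge cb^{k-2}$, and it beats $|\mathcal V|$ for small $c_\gamma$. ∎

### 3.3 Aligning a competing table

A **$\Delta$-competitor** is a table $Y\in\{\pm1\}^{n\times m}$ together with signs $e\in Q$ such that
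$$\Bigl|M_I(O)-\sum_re_r\prod_{i\in I}Y_{ri}\Bigr|\le\Delta\qquad\text{for all }|I|=k.$$
For $j\notin J$, it satisfies
$$\|FO_j-GY_j\|_\infty\le\Delta,\qquad\text{where } F=F_J(O),\quad G=F_J(Y)\operatorname{diag}(e). \tag{9}$$

To **realign** a competitor is to apply a signed permutation $\pi^{-1}$ to its rows. The signs $e_r$ move with their rows, and $e_r$ is multiplied by $(-1)^k$ when row $r$ is negated. The result is again a competitor, with $G$ replaced by $G\pi$.

Fix a small $\varepsilon_0=\varepsilon_0(k,\eta)$. There are at most $e^{c'b}$ ways to delete up to $3\varepsilon_0b$ of $b$ columns, where $c'\to0$ as $\varepsilon_0\to0$. We choose $\varepsilon_0$ so that this factor is absorbed by the bounds $e^{-cb}$ used below. A competitor is **$w$-close on $S\subset[m]$** if $|S|\ge(1-\varepsilon_0)m$ and $d(O_j,Y_j)\le w$ for all $j\in S$.

Split $[m]$ into halves $H_1,H_2$. Call an event **very likely** if it fails with probability at most $1/n$.

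**Lemma 6.** *Let $1\le w\le n$. Very likely, every $0$-competitor that is $w$-close on a set $S$ has at most $w\log^3n$ negative signs, and satisfies $\operatorname{rank}(F-G)\le w\log^2n$ for $J=S\cap H_1$.*

*Proof.* Fix $S$ and the positions where $Y_J$ differs from $O_J$. There are at most $n^{2wm}$ choices. Fix also $e$, with $N$ negative entries, in at most $n^N$ ways. Then $G$ is a function of $O_J$.

For $j\in S\cap H_2$, the vector $(F-G)O_j=G(Y_j-O_j)$ lies in a set of size at most $n^{2w}$ determined by $O_J$. If $F-G$ has rank at least $\rho$, this has conditional probability at most $n^{2w}(1-\eta)^\rho$. For $\rho\ge cw\log^2n$, it holds for all these columns with probability at most $e^{-c\rho m}$. This proves the rank bound when $N\le w\log^3n$.

Suppose that $N>w\log^3n$. At most $2w$ records are changed on more than half of $J$. Among the other records with $e_r=-1$, choose $u=\lceil cN/\log n\rceil$. For such a record, the column of $F-G$, restricted to monomials in its unchanged features, is twice the corresponding monomial vector of $O$.

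Since $u\le cm^{k-1}+1$, Lemma 4 puts this column in the span of its predecessors with probability at most $e^{-cm}$. So the rank is at least $u/2$, except with probability $e^{-cmu}$. By the previous paragraph, the fixed choices are feasible with probability at most $e^{-cmN/\log n}$. This beats the count $n^{2wm+N}$. ∎

The next lemma improves an alignment while giving up only a few columns. Put $\kappa=1/(2k^2)$.

**Lemma 7.** *Fix $\theta,\varepsilon\in(0,1)$ and $\gamma\in(0,1/(4k)]$. There is $c_*>0$ such that the following holds for $n\le c_*m^{k-1}\log m$. Suppose that either*

*(i) $\Delta=0$ and $\log^4n\le w\le n$, or*

*(ii) $\Delta=n^{1/2-\gamma}$ and $w=n$.*

*Very likely, every $\Delta$-competitor that is $w$-close on a set $S$ can be realigned so that $d(O_j,Y_j)\le\theta w$ for all but $\varepsilon(w/n)^\kappa m$ columns of $S$.*

*Proof.* Put $t=w/n$ and, for a large constant $B$,
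$$K=\lceil C_\theta\Lambda^2\rceil,\qquad L=\lfloor\varepsilon t^\kappa m/2\rfloor,\qquad b=\bigl\lceil t^{2\kappa}(Bn/\log n)^{1/(k-1)}\bigr\rceil.$$
Then $K\le w$ and $2n^{1/k}\le b\le2(Bc_*)^{1/(k-1)}t^{2\kappa}m$. Since $\Lambda^3t^\kappa$ is bounded, choosing $c_*$ after $B$ ensures
$$K\Lambda b\le L/12. \tag{10}$$

Fix $\lfloor m/b\rfloor$ disjoint blocks of $b$ columns. Let $\mathcal J$ consist of the subsets of a block that have at least $(1-2\varepsilon_0)b$ elements. Every permitted $S$ contains some $J\in\mathcal J$.

Let $\mathcal V=\{\alpha\in\mathbb Z^n:\|\alpha\|_1\le2Kw\}$. We have
$$\log|\mathcal V|\le CKw\Lambda\le C_\theta n\sqrt t,\qquad b^{k-1}\log n\ge Bn\sqrt t.$$
For large $B$, Lemma 5 therefore applies with tolerance $K\Delta$. Its conclusion holds for all $J\in\mathcal J$, except with probability $e^{-cb}$.

Fix $J$, the signs $e$, and the positions where $Y_J$ differs from $O_J$. Given $O_J$ satisfying that conclusion, define
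$$\mathcal A=\{(x,y)\in Q\times Q:\ d(x,y)\le w,\ \|Fx-Gy\|_\infty\le\Delta\}.$$
Suppose that two signed sums of at most $K$ elements, with the same signs, have equal second components. Half the difference of their first components is then a vector $\alpha\in\mathcal V$ with $\|F\alpha\|_\infty\le K\Delta$. In case (i), $\alpha=0$. In case (ii), $K$ is constant and $\alpha$ has at most $K^2n^{1-\gamma}$ nonzero entries, which leaves at most $e^{n/K}$ possibilities. So $\mathcal A$ is $(K,w)$-admissible.

Let $\pi$ be given by Proposition 2. It depends only on $O_J$ and the fixed choices. Exposing columns one at a time shows that any $L$ prescribed columns outside $J$ all lie in its exceptional set with probability at most $e^{-wL/K}$.

There are at most $m2^b$ sets $J$, at most $e^{w\Lambda b}$ patterns of changes, and at most $m^L$ sets of $L$ columns. We need consider at most $e^{wb}$ sign vectors, by Lemma 6 in case (i) and trivially in case (ii). By (10) and $w/K\ge c_\theta\log^2n$, the product of these counts is at most $e^{wL/(2K)}$.

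Thus, very likely, fewer than $L$ columns are exceptional for every choice. Each $j\in S\setminus J$ has $(O_j,Y_j)\in\mathcal A$ by (9). After realigning by $\pi$, at most $L+b\le2L$ columns of $S$ fail the required bound. ∎

At polylogarithmic distance, linear algebra finishes the alignment. Property (C) in the next proof is a version of Odlyzko's theorem [7].

**Lemma 8.** *Let $n\le c\,m^{k-1}\log m$, with $c$ small. Very likely, $F_{H_1}(O)$ is injective on $Q$, and every $0$-competitor that is $(\log^4n)$-close on some set can be realigned to $Y=O$, $e=\mathbf 1$.*

*Proof.* Call $J$ large if it is obtained from $H_1$ or $H_2$ by deleting at most $\varepsilon_0m$ columns. Call a set $T$ of records small if $|T|\le\log^{14}n$. Except with probability $e^{-cm}$, all large $J$ and small $T$ have the following properties.

(A) $F_J(O)$ is injective on $Q$.

(B) The columns of $F_J(O)$ indexed by $T$ are linearly independent, and so are the rows of the submatrix $O_{T,J}$.

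(C) The only sign vectors in the row space of $O_{T,J}$ are its rows and their negatives.

Property (A) follows from Lemma 5 with $\mathcal V=\{-1,0,1\}^n$, and (B) follows from Lemma 4. For (C), the coefficients of such a sign vector solve an invertible $|T|\times|T|$ system with entries $\pm1$. They therefore have at most $4^{|T|^2}$ possible values. Any coefficient vector other than a signed coordinate vector gives an entry outside $\{\pm1\}$ with conditional probability at least $\eta^2$ in each column. A union bound proves (C).

Let the competitor be close on $S$, and put $J=S\cap H_1$ and $J'=S\cap H_2$. By Lemma 6, $F-G$ has rank at most $\log^6n$, and each of its rows has at most $2\log^7n$ nonzero entries. Taking a basis of rows shows that it has at most $2\log^{13}n$ nonzero columns.

For $j\in J'$ we have $F(O_j-Y_j)=(G-F)Y_j$. The vectors $O_j-Y_j$ span a space of dimension at most $\log^6n$. Otherwise, some $\lfloor\log^6n\rfloor+1$ independent ones would have a small joint support, and by (B) their images under $F$ would be independent.

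Hence one small set $T$ contains the supports of all these vectors and indexes all nonzero columns of $F-G$. Restricting to the records in $T$ gives
$$F_T\,O_{T,J'}=G_T\,Y_{T,J'}.$$
By (B), the left side has rank $|T|$. Therefore $F_T=G_TA$ and $Y_{T,J'}=AO_{T,J'}$ for an invertible matrix $A$. By (C), $A$ is a signed permutation. Extend it by the identity outside $T$ and realign, so that $G=F$.

Now (9) and (A) give $Y_j=O_j$ for every $j\in H_2$. For one such $j$, applying (9) and (A) with the set $H_2\setminus\{j\}$ gives $e=\mathbf 1$. Applying them with the set $H_2$ gives $Y_j=O_j$ on $H_1$. ∎

### 3.4 The reconstruction threshold

**Theorem 1.** *For every $k\ge2$ and $\eta\in(0,1/2]$ there is $c>0$ with the following property. Let $O\in\{\pm1\}^{n\times m}$ be $\eta$-regular, with $n\le c\,m^{k-1}\log m$. With probability tending to one as $m\to\infty$, uniformly over the law of $O$, every $Y\in\{\pm1\}^{n\times m}$ with the same $k$-way marginals is a row permutation of $O$.*

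*Proof.* We may assume $n\ge m$, since we can append the same independent uniform records to both tables.

The pair $(Y,\mathbf 1)$ is a $0$-competitor that is $n$-close on $[m]$. Apply Lemma 7 with $\theta=1/2$ at the scales $w=n2^{-i}$, as long as $w\ge\log^4n$. At most $\varepsilon m\sum_i2^{-i\kappa}$ columns are lost in total. For small $\varepsilon$ this is at most $\varepsilon_0m$, so the lemma applies at each scale. The total failure probability is at most $C(\log n)/n$. Lemma 8 then realigns $(Y,\mathbf 1)$ to $(O,\mathbf 1)$.

If $k$ is odd, the equality $e=\mathbf 1$ means that no row has been negated. If $k$ is even, then after reordering, $Y=\operatorname{diag}(s)O$ for some $s\in Q$. The moments of odd order $k-1$ give $F_{H_1}(O)s=F_{H_1}(O)\mathbf 1$. Hence $s=\mathbf 1$. ∎

**Theorem 2.** *For every $k\ge2$, $\eta\in(0,1/2]$ and $\gamma,\delta\in(0,1/2)$ there is $c>0$ with the following property. Let $O$ be $\eta$-regular, with $m\le n\le c\,m^{k-1}\log m$. With probability tending to one as $m\to\infty$, every $Y\in\{\pm1\}^{n\times m}$ such that*
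$$|M_I(Y)-M_I(O)|\le n^{1/2-\gamma}\qquad\text{for all }|I|=k$$
*differs from $O$ in at most $\delta nm$ cells, after a signed permutation of its rows.*

*Proof.* Decreasing $\gamma$ only strengthens the claim, so assume $\gamma\le1/(4k)$. Apply case (ii) of Lemma 7 with $\theta=\varepsilon=\delta/2$ and $S=[m]$. ∎

A counting argument shows that the order $m^{k-1}\log m$ cannot be improved for any regular law.

**Proposition 3.** *There are $C,\delta_0>0$, depending on $k$ and $\eta$, such that the following holds for large $m$. Let $O$ be $\eta$-regular, with $C\,m^{k-1}\log m\le n\le e^{\eta m/4}$. For any fixed function of the $k$-way marginals, the probability that its output is within $\delta_0nm$ cells of a signed row permutation of $O$ is at most $e^{-\eta nm/4}$.*

*Proof.* The marginals take at most $(n+1)^{m^k}$ values, which is at most $e^{\eta nm/8}$ for large $C$. For small $\delta_0$, each output is correct for at most $(2n)^ne^{\eta nm/8}$ tables. Each table has probability at most $e^{-\eta nm}$. Multiplying these three bounds proves the claim. ∎

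**Remark 1 (Pearson correlation matching).** A feature with values $\pm1$ and mean $\mu_j$ has standard deviation $\sigma_j=(1-\mu_j^2)^{1/2}$, and
$$M_{\{i,j\}}(O)/n=\mu_i\mu_j+\sigma_i\sigma_j\operatorname{Corr}(O)_{ij}.$$
Suppose that $n$ and the original means are public. The corrected dataset of [1] then reveals all two-way marginals, whatever generator was used, so Theorem 1 applies with $k=2$. Theorem 2 covers correlation errors up to $\frac12n^{-1/2-\gamma}$. Matching third moments as well raises the threshold from order $m\log m$ to order $m^2\log m$.

**Remark 2.** Some randomness is necessary. The $2^k$ even strings and the $2^k$ odd strings on $k+1$ features, padded with constant features, have the same $k$-way marginals. On the other hand, Theorem 1 allows any number of additional binary features with arbitrary values. Once the $m$ regular features are recovered, injectivity of $F_{H_1}(O)$ determines each additional one.

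## 4 Practical Considerations

### 4.1 Computational Complexity

The attack consists of finding any binary table consistent with the released moments. Under the hypotheses of Theorem 1, every feasible table is correct with high probability, whichever solver finds it. We give no polynomial-time method for finding one. Below the threshold, any protection of such data therefore rests on the difficulty of this search.

### 4.2 Limitations

The results are asymptotic and concern binary features. The constants are not optimized, so the theorems give no numerical cutoff for a particular dataset. In Theorem 2, the signs cannot be removed for even $k$, since negating a record changes no moment of even order. Errors of the full sampling size $\sqrt n$ are not covered. Finally, Proposition 3 only excludes reconstruction of nearly the whole table, and it is not a privacy guarantee for individual records.

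## 5 Conclusion

For regular binary data and fixed $k$, matching moments up to order $k$ discloses the entire table until the number of records reaches order $m^{k-1}\log m$. The attacker needs no auxiliary information, and for $n\ge m$ approximate disclosure persists under errors polynomially below the sampling error. The sharp constant in the threshold, and the largest number of records that can be recovered efficiently, remain open.
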